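# Random-Walk Learning with Jumps: A Short Proof via Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis–Hastings with Lévy Jumps (MHLJ) is a decentralized stochastic gradient method due to Liu, Dwyer and El Rouayheb. Their convergence theorem bounds its error by a transient, a variance term and a sampling bias. We give a short, self-contained proof based on one identity: a stationary run has the same mean squared error before and after an update. No error recursion or concentration inequality is needed. The original theorem asserts its inequality for *some* step size at each horizon, and we prove that statement exactly. We show that the inequality is false when read for *all* step sizes, and we prove a corrected bound that holds for all of them. Up to absolute constants, its variance term is the one originally stated.

**Index Terms.** Decentralized learning, Markov SGD, weighted sampling, stationarity.

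## I. INTRODUCTION

In random-walk learning, the nodes $V$ of a network cooperate to solve
$$\min_{x\in\mathbb R^d}\ \frac1{|V|}\sum_{v\in V}f_v(x),\tag{1}$$
where only node $v$ knows $f_v$. One model travels along the edges and takes a gradient step wherever it stops. Visiting nodes in proportion to their smoothness constants can accelerate learning [6], [7], but it can also confine the walk to a few nodes. Liu, Dwyer and El Rouayheb [1], [2] identified this effect and proposed MHLJ, which releases the walk by occasional jumps.

The main obstacle in analyzing such a method is that the model is correlated with the node that updates it. The analysis in [1] follows this dependence along the whole trajectory. We study instead a run that started in the infinite past, for which a single update gives all the information needed. The actual run approaches this stationary run by contraction.

### A. Previous Work

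**Auxiliary sequences.** The closest work is [1] and its conference version [2]. Both adapt the argument of Even [3], which extends an idea of Mishchenko, Khaled and Richtárik [4]. They combine it with a moment inequality of Naor, Rao and Regev [5]. We know of no simpler earlier proof of a bound of this form.

**Stationary iterates.** Constructing a stationary run by backward iteration is classical; see Diaconis and Freedman [8]. Dieuleveut, Durmus and Bach [9] analyzed constant-step SGD through its invariant law. Huo, Chen and Xie [10] used stationarity relations for linear recursions with Markovian data. For nonlinear recursions, [11], [12] study the bias and [13], [14] study Gaussian approximation.

**Markov chain tools.** Lemma 2 below is a stationary form of the Poisson-equation method of Benveniste, Métivier and Priouret [15]; see [16] for a recent finite-time use. Lemma 4 bounds a product along the walk by an operator norm, as is standard in proofs of Hoeffding inequalities for Markov chains [17]–[19]. We claim none of these general techniques as new.

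### B. Contributions

- **A one-step proof.** The stationary run stays in a ball of radius $\sigma_{\max}/\mu$ around the optimum. One balance identity, used twice, then bounds both its increments and its error. This gives Theorem 1, which covers every $\gamma<1/\bar L$ and every horizon.
- **The original statement.** Theorem 2 proves [1, Theorem 1] with its exact constants and quantifiers.
- **Necessary corrections.** Three examples show why a bound valid for all step sizes must differ from the inequality in [1].

### C. Organization

Section II fixes the setting. Section III discusses the role of the step size in the original theorem. Section IV states our results, Section V gives the counterexamples, and Section VI contains the convergence proofs.

## II. PROBLEM SETTING

### A. Network and Assumptions

The network is a finite graph with a self-loop at every node, so each node counts as its own neighbor. Let $x^*$ minimize (1), let $|\cdot|$ be the Euclidean norm, and let $(v_t)$ be a Markov chain on $V$ with transition matrix $P$. We use the assumptions of [1].

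*Assumption 1.* Each $\nabla f_v$ is $L_v$-Lipschitz on $\mathbb R^d$.

*Assumption 2.* Each $f_v$ is $\mu$-strongly convex, with $\mu>0$.

*Assumption 3.* $|\nabla f_v(x^*)|\le\sigma_{\max}$ for every $v$.

*Assumption 4.* The chain is irreducible and aperiodic, and it starts from its stationary distribution $\tilde\pi$.

### B. Weighted Sampling with Jumps

Let $\bar L$, $L_{\min}$ and $L_{\max}$ be the average, minimum and maximum of the $L_v$. From a fixed $x^0$, MHLJ performs the updates
$$x^{t+1}=x^t-\gamma w_{v_t}\nabla f_{v_t}(x^t),\qquad w_v=\bar L/L_v.\tag{2}$$
Its transition matrix is $P=(1-p_J)P_{IS}+p_JP_{\text{Lévy}}$. For neighbors $u\ne v$,
$$P_{IS}(v,u)=\min\Big\{\frac1{\deg v},\ \frac{L_u}{L_v\deg u}\Big\},$$
and the remaining mass stays at $v$. The stationary distribution of $P_{IS}$ is $\pi(v)=L_v/(|V|\bar L)$. The matrix $P_{\text{Lévy}}$ makes a random number of moves, between $1$ and $r$, to uniformly chosen neighbors. Our upper bounds hold for any $P$ satisfying Assumption 4.

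We measure the distortion caused by the jumps by
$$\delta=\frac{\bar L}{L_{\min}}\|\pi-\tilde\pi\|_{TV},\qquad \|\pi-\tilde\pi\|_{TV}=\tfrac12\sum_v|\pi(v)-\tilde\pi(v)|.$$

### C. Spectral Gap

For a random vector $Y$, write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. For a function $\varphi$ on $V$, write $\|\varphi\|=\|\varphi(v_0)\|$ and $\tilde\varphi=\mathbb E\varphi(v_0)$. For example, $\tilde w$ is the mean weight under $\tilde\pi$.

The matrix $P$ need not be reversible. We use the gap defined in [5], on which [1] relies: $\eta$ is the largest number in $[0,1]$ such that
$$\|P\varphi\|\le(1-\eta)\|\varphi\|\quad\text{whenever }\tilde\varphi=0.\tag{3}$$
Summing over coordinates extends (3) to vector-valued $\varphi$. We take $\eta>0$, as the bound in [1] requires.

## III. THE STEP-SIZE PROBLEM

Theorem 1 of [1] states that, given $T\ge1$, some step size $\gamma<1/\bar L$ satisfies
$$\mathbb E|x^T-x^*|^2\le2(1-\gamma\mu)^T|x^0-x^*|^2+\frac{\gamma\bar L\sigma_{\max}^2}{\eta\mu^2}+\frac{\bar L^3p_J^2\|\pi-\tilde\pi\|_{TV}^2\sigma_{\max}^2}{\mu^3L_{\min}^2}.\tag{4}$$
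To conclude that the algorithm makes progress, one wants to fix $\gamma$ and let $T$ grow. In that form (4) is false.

**Proposition 1.** *Fix $C\ge1$. In each of the following cases there is an MHLJ instance satisfying Assumptions 1–4 whose mean squared error exceeds $C$ times the right side of (4) for all large $T$:*

*(a) $p_J>0$ is small, and $\gamma$ is any sufficiently small step size;*

*(b) $\sigma_{\max}=0$, $\delta\le1/3$, and $\gamma$ is a certain step size at most $3\eta/\bar L$;*

*(c) $\sigma_{\max}=0$, $p_J>0$ is prescribed, and $\gamma$ is any step size below $1/\bar L$.*

*In the instance for (c), every pair $(\gamma,T)$ satisfying (4) has $\gamma\mu T\le2\ln2$.*

There are two causes. Case (a) comes from the factor $p_J^2$, which enters the proof in [1] only at its last line. The distance $\|\pi-\tilde\pi\|_{TV}$ already accounts for the jump probability.

Cases (b) and (c) come from the weights. The function $w_vf_v$ is only guaranteed to be $\mu w_v$-strongly convex. An update therefore contracts by $1-\gamma\mu w_v$, whereas [1, Lemma 1] uses $1-\gamma\mu$.

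## IV. MAIN RESULTS

### A. Convergence for All Step Sizes

**Theorem 1.** *Under Assumptions 1–4, for every $0<\gamma<1/\bar L$ and every $T\ge1$,*
$$\mathbb E|x^T-x^*|^2\le2\rho_T|x^0-x^*|^2+48\,\frac{\gamma\bar L\sigma_{\max}^2}{\eta\mu^2}+72\,\frac{\bar L^2\|\pi-\tilde\pi\|_{TV}^2\sigma_{\max}^2}{\mu^2L_{\min}^2},\tag{5}$$
*where*
$$\rho_T=\mathbb E\prod_{t=0}^{T-1}(1-\gamma\mu w_{v_t})^2\le\Big(1-\frac{\gamma\mu\bar L}{L_{\max}}\Big)^{2T}.$$
*If $\gamma\le\eta/(20\bar L)$, then $\rho_T\le(1-\frac32\gamma\mu\tilde w)^T$. If also $\delta\le1/3$, then $\rho_T\le(1-\gamma\mu)^T$.*

By Proposition 1, the factor $p_J^2$ cannot be restored, and neither condition for the rate $1-\gamma\mu$ can be dropped. The factor $\rho_T$ is attained by the noiseless quadratics of Section V.

**Corollary 1.** *Let $\delta\le1/3$, $\epsilon>0$ and $\gamma=\frac{\eta}{\bar L}\min\{\frac1{20},\frac{\epsilon\mu^2}{96\sigma_{\max}^2}\}$. For all $T\ge\frac1{\gamma\mu}\ln\frac{4|x^0-x^*|^2}{\epsilon}$,*
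$$\mathbb E|x^T-x^*|^2\le\epsilon+72\,\delta^2\sigma_{\max}^2/\mu^2.$$

### B. Revisiting the Original Statement

**Theorem 2** ([1, Theorem 1], with explicit step sizes). *Under Assumptions 1–4, inequality (4) holds for every $T\ge1$ and every $0<\gamma\le1/(6T^2\bar L)$.*

Steps this small barely move the model, so the useful convergence guarantee is Theorem 1. This weakness belongs to (4) itself. In the instance of Proposition 1(c), no step size satisfying (4) reduces the mean squared error by more than half.

### C. Further Discussion

*Remark 1 (Comparison of the proofs).* The proof in [1] builds an auxiliary sequence anchored at time $T$ and imports a perturbed contraction inequality from [3]. It unrolls that inequality, applies the moment bound of [5] to every time window ending at $T$, and sums two weighted series. Here the comparison process is the algorithm itself, so ordinary contraction suffices. The variance and bias are read off from one update, and no outside result is imported.

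*Remark 2 (Comparison of the bounds).* The proof in [1] ends with a variance term that exceeds the one in (4) by a factor $\bar L/L_{\min}$. Bound (5) avoids this loss. Apart from $p_J^2$ and the constant, its bias term improves that of (4) by a factor $\bar L/\mu$. We do not obtain unit constants in (5). The derivation in [1] does not either, since it drops absolute factors, including the unspecified constant of [5].

*Remark 3 (When the contraction used in [1] is valid).* Suppose in addition that every $w_vf_v$ is $\mu$-strongly convex. Lemmas 1–3 below then hold, with the same proofs, for $q_v=\max\{\mu/L_v,\mu/\bar L\}$. They give (5) with $(1-\gamma\mu)^{2T}$ in place of $\rho_T$, for all $\gamma<1/\bar L$. Lemma 4 is needed only to repair the contraction gap described in Section III.

## V. COUNTEREXAMPLES

This section proves Proposition 1. Nothing in Section VI depends on it.

### A. The Jump Probability

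Take two adjacent nodes with $f_1(x)=x^2/2+x$ and $f_2(x)=x^2-x$. Then $x^*=0$, $\mu=\sigma_{\max}=L_1=1$ and $L_2=2$. We have $P(1,2)=1/2$ and $P(2,1)=(1+p_J)/4$, so
$$\tilde\pi(1)=\tfrac13+\tau,\qquad\tau=\|\pi-\tilde\pi\|_{TV}=\frac{2p_J}{9+3p_J}.$$
Taking expectations in (2) gives $\mathbb Ex^{t+1}=\mathbb Ex^t-\gamma\bar L(\mathbb Ex^t+\frac32\tau)$. Hence $\mathbb Ex^T\to-\frac32\tau$, and $\liminf_T\mathbb E|x^T|^2\ge\frac94\tau^2$.

The right side of (4) tends to $\gamma\bar L/\eta+\frac{27}8p_J^2\tau^2$. Choosing $p_J$ small and then $\gamma$ small proves (a).

### B. The Step Size

In the remaining examples, $f_v(x)=(x_1^2+L_vx_2^2)/2$ on $\mathbb R^2$ and $x^0=(1,0)$. Thus $\mu=1$, $\sigma_{\max}=0$, and (4) reads $\rho_T\le2(1-\gamma)^T$.

Take the complete graph on $100$ nodes, with $L_1=100$ and $L_v=1$ otherwise, so $\bar L=1.99$. At $p_J=0$, we have $P(1,1)=0.9901$, and all other rows of $P$ are uniform. This reversible matrix has rank two and trace $1.9801$, so $\eta=0.0199$.

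Let $\gamma=0.02=2\eta/\bar L$. The paths that remain at node 1 give
$$\rho_T\ge\tilde\pi(1)\big[P(1,1)(1-\gamma w_1)^2\big]^T>\tilde\pi(1)\,0.989^T,$$
while $1-\gamma=0.98$. By continuity, this lower bound persists for small $p_J>0$, together with $\gamma\le3\eta/\bar L$ and $\delta\le1/3$. This proves (b).

### C. The Mean Weight

Take $r=1$ and a clique of $k\ge1800/p_J$ nodes with $L_v=100$. Attach nine leaves with $L_v=10$ to each clique node. Then $\bar L=19$, and the weights are $0.19$ on the clique and $1.9$ on the leaves.

The walk leaves the clique with probability at most $9/k$ per step, and it returns from a leaf with probability at least $p_J/2$. The two stationary flows are equal, so the leaves have total mass at most $18/(kp_J)\le0.01$. Hence $\tilde w\le0.209$.

For $\gamma<1/\bar L$ we have $\gamma w_v\le0.1$, and $\ln(1-s)\ge-\frac{10}9s$ on $[0,0.1]$. Jensen's inequality gives
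$$\rho_T\ge\exp\big(-\tfrac{20}9\gamma\tilde wT\big)\ge e^{-\gamma T/2}.$$
Comparing with $2(1-\gamma)^T\le2e^{-\gamma T}$ proves (c) and the last assertion of the proposition. ∎

## VI. PROOFS

Translate so that $x^*=0$, and set
$$\alpha=\gamma\bar L,\quad R=\frac{\sigma_{\max}}\mu,\quad q_v=\frac\mu{L_v},\quad g_v=\frac{\nabla f_v}{L_v},\quad c_v=g_v(0).$$
Then $0<\alpha<1$, $0<q_v\le1$ and $|c_v|\le q_vR$. The update at node $v$ is $F_v(x)=x-\alpha g_v(x)$.

### A. Intermediate Lemmas

**Lemma 1.** *For $0<a\le1$, the map $x\mapsto x-ag_v(x)$ is $(1-aq_v)$-Lipschitz, and*
$$|x-ag_v(x)|\le(1-aq_v)|x|+aq_vR.\tag{6}$$

*Proof.* If $f_v$ is $C^2$, the Jacobian of the map is symmetric with eigenvalues in $[1-a,\,1-aq_v]$, which gives the Lipschitz bound. The general case follows by mollifying $f_v$, since this preserves Assumptions 1 and 2. Comparing $x$ with $0$ gives (6). ∎

By (6), each $F_v$ maps the ball $\{|x|\le R\}$ into itself. Extend the stationary walk to all $t\in\mathbb Z$, and define the *stationary run*
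$$z^t=\lim_{n\to\infty}F_{v_{t-1}}\circ\cdots\circ F_{v_{t-n}}(0).$$
The limit exists because consecutive terms differ by at most $(1-\alpha\min_vq_v)^nR$. It satisfies $|z^t|\le R$ and $z^{t+1}=F_{v_t}(z^t)$. Since $z^t$ is a fixed function of $(v_{t-1},v_{t-2},\dots)$, the process $(v_t,z^t)$ is stationary.

The next lemma says that a slowly moving quantity is almost uncorrelated with the current node.

**Lemma 2.** *Let $\varphi:V\to\mathbb R^m$, and let $X_t=h(z^t)$ with $h:\mathbb R^d\to\mathbb R^m$ continuous. Then*
$$\big|\mathbb E\langle\varphi(v_0)-\tilde\varphi,X_0\rangle\big|\le\frac{1-\eta}\eta\,\|\varphi\|\,\|X_1-X_0\|.$$

*Proof.* Put $\psi=\sum_{k\ge0}P^k(\varphi-\tilde\varphi)$. Then $\psi-P\psi=\varphi-\tilde\varphi$, and (3) gives $\|P\psi\|\le\frac{1-\eta}\eta\|\varphi\|$. The variable $X_1$ depends only on $(v_s)_{s\le0}$, so stationarity and the Markov property give
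$$\mathbb E\langle\psi(v_0),X_0\rangle=\mathbb E\langle\psi(v_1),X_1\rangle=\mathbb E\langle P\psi(v_0),X_1\rangle.$$
Thus $\mathbb E\langle\varphi(v_0)-\tilde\varphi,X_0\rangle=\mathbb E\langle P\psi(v_0),X_1-X_0\rangle$. Apply Cauchy–Schwarz. ∎

**Lemma 3.** $\ \|z^0\|^2\le6\alpha R^2/\eta+9\delta^2R^2$.

*Proof.* Write $z=z^0$, $g=g_{v_0}(z)$, $q=q_{v_0}$ and $c=c_{v_0}$. Since $z^1=z-\alpha g$ has the same law as $z$, expanding its square gives the balance identity
$$2\,\mathbb E\langle g,z\rangle=\alpha\|g\|^2.\tag{7}$$

*Increments.* By (6) with $a=1$ and convexity of the square, $|z-g|^2\le|z|^2+qR^2$. Taking expectations and using (7),
$$(1-\alpha)\|g\|^2\le\tilde qR^2.\tag{8}$$

*Error.* Strong convexity gives $\langle g,z\rangle\ge q|z|^2+\langle c,z\rangle$. Apply Lemma 2 to the two terms on the right.

- For $\varphi=q$ and $X_t=|z^t|^2$, we have $\|\varphi\|\le\sqrt{\tilde q}$ and $\|X_1-X_0\|\le2R\alpha\|g\|$.
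- For $\varphi=c$ and $X_t=z^t$, we have $\|\varphi\|\le R\sqrt{\tilde q}$ and $\|X_1-X_0\|=\alpha\|g\|$.

Using (7) and then (8), we obtain
$$\tilde q\|z\|^2-|\tilde c|\,\|z\|\le\frac\alpha2\|g\|^2+3\,\frac{1-\eta}\eta\,\alpha R\sqrt{\tilde q}\,\|g\|\le\Big(\frac3\eta-\frac52\Big)\frac{\alpha\tilde qR^2}{1-\alpha}.$$
Put $\beta=|\tilde c|/\tilde q$. Dividing by $\tilde q$ and using $2\beta\|z\|\le\beta^2+\|z\|^2$ gives
$$(1-\alpha)\|z\|^2\le\beta^2+(6/\eta-5)\alpha R^2.$$
Adding $\alpha\|z\|^2\le\alpha R^2$ yields $\|z\|^2\le\beta^2+6\alpha R^2/\eta$.

*Bias.* Under $\pi$, the mean of $c_v$ is $0$ by optimality of $x^*$, and the mean of $\mu/L_v$ is $\mu/\bar L$. Since $0<q_v\le\mu/L_{\min}$ and $|c_v|\le q_vR$, passing from $\pi$ to $\tilde\pi$ gives
$$|\tilde c|\le2\delta R\,\mu/\bar L,\qquad\tilde q\ge(1-\delta)\,\mu/\bar L.\tag{9}$$
Hence $(1-\delta)\beta\le2\delta R$. Also $\beta\le R$, so $\beta\le3\delta R$. ∎

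The last lemma is used only to estimate $\rho_T$.

**Lemma 4.** *If $\alpha\le\eta/20$, then $\rho_T\le(1-3\alpha\tilde q)^{T/2}$.*

*Proof.* Define $(M\varphi)(v)=(1-\alpha q_v)^2(P\varphi)(v)$. By the Markov property, $\rho_T$ is the $\tilde\pi$-mean of the $T$-th power of $M$ applied to the constant function $1$. It therefore suffices to show that $\|M\varphi\|^2\le(1-3\alpha\tilde q)\|\varphi\|^2$ for all $\varphi:V\to\mathbb R$.

Let $k_v=1-(1-\alpha q_v)^4$. Since $4s-6s^2\le1-(1-s)^4\le4s$ on $[0,1]$, we have $3.7\,\alpha q_v\le k_v\le\eta/5$. Write $P\varphi=\tilde\varphi+u$, where $u$ has mean zero and $\|u\|\le(1-\eta)\|\varphi-\tilde\varphi\|$. The inequality $(\tilde\varphi+u)^2\ge\frac56\tilde\varphi^2-5u^2$ gives
$$\begin{aligned}\|M\varphi\|^2&=\tilde\varphi^2+\|u\|^2-\mathbb E\big[k_{v_0}(\tilde\varphi+u(v_0))^2\big]\\&\le(1-3\alpha\tilde q)\tilde\varphi^2+(1+\eta)\|u\|^2\\&\le(1-3\alpha\tilde q)\tilde\varphi^2+(1-\eta)\|\varphi-\tilde\varphi\|^2.\end{aligned}$$
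The claim follows because $\eta\ge3\alpha\tilde q$. ∎

### B. Proof of Theorem 1

The runs $x^t$ and $z^t$ apply the same maps, so Lemma 1 gives $|x^T-z^T|\le|x^0-z^0|\prod_{t=0}^{T-1}(1-\alpha q_{v_t})$. Hence
$$|x^T|\le|x^0|\prod_{t=0}^{T-1}(1-\alpha q_{v_t})+|z^0|+|z^T|.$$
Since $\alpha q_v=\gamma\mu w_v$ and $\|z^T\|=\|z^0\|$, squaring gives
$$\mathbb E|x^T|^2\le2\rho_T|x^0|^2+8\|z^0\|^2.$$
Lemma 3 now yields (5).

The first bound on $\rho_T$ follows from $w_v\ge\bar L/L_{\max}$. If $\gamma\le\eta/(20\bar L)$, Lemma 4 gives
$$\rho_T\le(1-3\gamma\mu\tilde w)^{T/2}\le(1-\tfrac32\gamma\mu\tilde w)^T.$$
Finally, (9) gives $\tilde w\ge1-\delta$, which is at least $2/3$ when $\delta\le1/3$. ∎

### C. Proof of Theorem 2

Here $\alpha\le1/(6T^2)$. By (6), $|x^T|\le|x^0|+\alpha TR$ on every path, so
$$|x^T|^2\le\tfrac32|x^0|^2+3\alpha^2T^2R^2.$$
Since $\gamma\mu\le\alpha$, we have $2(1-\gamma\mu)^T\ge2(1-\alpha T)\ge\frac32$. Also $3\alpha^2T^2\le\alpha/2\le\alpha/\eta$. The first two terms of (4) therefore already bound $|x^T|^2$. ∎

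### D. Proof of Corollary 1

The choice of $\gamma$ makes the second term of (5) at most $\epsilon/2$, and it gives $\rho_T\le e^{-\gamma\mu T}$. The choice of $T$ then makes the first term at most $\epsilon/2$. ∎
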